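\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\se}{\theta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\vep}{\varepsilon}
\newcommand{\vro}{\varrho}
\newcommand{\lm}{\lambda}
\newcommand{\Lm}{\Lambda}
\newcommand{\cs}{c_\star}
\newcommand{\wh}{\widehat}

\begin{document}

\title{{\bf Exact Efficiency Limits of Multistage Hypothesis Tests}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how efficient a multistage test can be at all parameter values at once, given its number of stages and its maximum sample number. We treat any number of composite hypotheses in a one-parameter exponential family, with fixed risks and narrow indifference zones. The least possible worst-case inefficiency is found to first order, with its constant. It is the sum of three explicit terms, which are the prices of bounding the sample number, of not knowing the parameter, and of limiting the number of stages. An explicit plan attains the limit. If the stage sizes must be fixed in advance, the price of the stages becomes a factor instead of a summand.
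\end{abstract}

\tableofcontents

\section{Introduction}

Let $X_1,X_2,\ldots$ be i.i.d.\ samples from a nondegenerate exponential family with densities $\exp(\se x-\kappa(\se))$. Let $\se$ range over a compact interval $\Theta$ in the interior of the natural parameter space. Fixed interior points $\se_1<\cdots<\se_{m-1}$ divide $\Theta$ into $m\ge2$ intervals, which define hypotheses $\HH_0,\ldots,\HH_{m-1}$. Each $\se_i$ lies in an indifference zone $(\se_i',\se_i'')$. Let $\varTheta_i$ be the part of the interval of $\HH_i$ outside the zones. For fixed $\de_i\in(0,\frac12)$, a test must satisfy the risk requirement
\begin{equation}\label{risk}
\PP_\se\{\text{Reject }\HH_i\}\le\de_i,\qquad \se\in\varTheta_i,\quad i=0,\ldots,m-1.
\end{equation}
We study narrow zones: $\se_i-\se_i'\asymp\vep$ and $\se_i''-\se_i\asymp\vep$, with $\vep\to0$. Let $n$ be the least sample size at which a single-stage, possibly randomized, test satisfies (\ref{risk}).

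Chen \cite{Chen} proposed multistage tests for this problem in response to three drawbacks of Wald's sequential probability ratio test \cite{Wald}. Its sample number is unbounded, it needs many sampling operations, and it is efficient only at special parameter values. Chen asked for tests that satisfy (\ref{risk}) and avoid all three drawbacks. These aims compete with each other, and \cite{Chen} does not determine how far they can be met together.

Earlier work answers parts of this question. First, when the risks tend to zero and the hypotheses are fixed, three stages are enough for first-order efficiency \cite{Lorden}. See \cite{Bartroff} for finer results on simple hypotheses. Second, for fully sequential tests, Farrell \cite{Farrell} found the iterated logarithm caused by an unknown distance to the boundary, and Lai \cite{Lai} constructed nearly optimal tests of composite hypotheses. Third, Xiong \cite{Xiong} added early stopping to a single-stage test at the cost of a small chance of changing its decision. Optimal designs under given constraints have been computed numerically \cite{EJ,JT,Novikov,Ham}. Fourth, a factor of the form $n^{1/s}$ for $s$ stages is known from batched bandit problems \cite{Perchet,Gao,Tao,Tuynman}. This is the closest work to ours. Its upper and lower bounds differ by logarithms or by powers of $s$.

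In this paper, we solve the joint problem. Let $\KL(\se,\vartheta)$ be the Kullback--Leibler information and put $I(\se)=\min_i\KL(\se,\se_i)$. We measure a test with sample number $T$ by its \emph{inefficiency}
\[
\sup_{\se\in\Theta} I(\se)\,\E_\se[T].
\]
Pollak \cite{Pollak} used this criterion for open-ended tests. By Wald's inequality, $I(\se)\E_\se[T]$ is bounded away from zero outside the zones, so the criterion compares the average sample number with its natural scale at every $\se$. Our results are as follows. (i) We find the least inefficiency of tests with at most $s$ stages and at most $n+r$ samples, where $s\to\infty$ at any rate and $r=o(n)$ may be as small as a constant. (ii) We do the same when the sample sizes are fixed in advance, as in \cite{Chen}. (iii) We do the same when the sample number is unbounded. (iv) We construct tests that attain these limits.

The paper is arranged as follows. Section 2 states the limits. Section 3 constructs an optimal sampling scheme and lists applications. Section 4 concludes. The proofs are in the appendices.

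We use the following notation. The relation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ is bounded away from $0$ and $\infty$. We write $x_+=\max\{x,0\}$. The variables $G,G_0,G_1,\ldots$ are independent standard normal. The maximum likelihood estimator over $\Theta$ from $t$ samples is $\wh\se_t$. Finally,
\[
N=n+r,\qquad L=\ln\frac nr,\qquad \Lm=L+\ln\ln n .
\]

\section{Limits of Efficiency}

\subsection{General Structure of Testing Plans}

Let $\FF_t$ be generated by $X_1,\ldots,X_t$ and by auxiliary random numbers independent of the data. An \emph{$s$-stage test} has cumulative sample sizes $0=T_0\le T_1\le\cdots\le T_s=T$, where $T_{j+1}$ is $\FF_{T_j}$-measurable. Its decision is $\FF_T$-measurable. A test stops early by taking no more samples. It has \emph{pre-specified sample sizes} if $T$ is a stopping time with values in a deterministic set of at most $s$ integers.

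Let $R(s,r)$ be the infimum of the inefficiency over $s$-stage tests that satisfy (\ref{risk}) and $T\le n+r$. Let $R^\circ(s,r)$ be the same infimum over tests with pre-specified sample sizes. Define
\begin{equation}\label{psi}
\psi(z)=\frac12\int_{-\infty}^{\infty}|u|\,e^{uz-u^2/2}\,du=\sqrt{\frac\pi2}\;e^{z^2/2}\,\E|z+G|,
\qquad \cs=e^{\E\ln\psi(G)}\approx2.22,
\end{equation}
and, with $\ell$ ranging over the integers,
\[
\Psi(s,A)=\sup_{\ell\ge s}\ \frac{e\,(\ell-s+1)}{\ell}\,A^{1/\ell}.
\]

\subsection{Tests with Bounded Sample Numbers}

Our main result is as follows.

\begin{theorem}\label{main}
There is a constant $r_0$ with the following property. Suppose that
\begin{equation}\label{regime}
\vep\to0,\qquad s\to\infty,\qquad r\ge r_0,\qquad r/n\to0,
\end{equation}
at arbitrary relative rates. Then
\[
R(s,r)\ \sim\ \ln\frac nr\ +\ \ln\ln n\ +\ \cs\,\Psi\Big(s,\ n\ln\frac nr\Big).
\]
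\end{theorem}

See Appendix \ref{appmain} for a proof. The family, the hypotheses and the risks enter the formula only through $n$. Since the rates are arbitrary, the formula also holds to any given relative accuracy for every sufficiently large fixed $s$.

To make the last term explicit, put $p=(\ln A)/s^2$ and $x=s(\ell-s)/\ell$. The $\ell$-th term of $\Psi$ is then $(e/s)A^{1/s}(x+s/\ell)e^{-px}$. Maximizing gives
\begin{equation}\label{two}
\Psi(s,nL)=\frac es\,(nL)^{1/s}\ \ \text{if } s^2\le\ln n,\qquad
\Psi(s,nL)\sim\frac{s\,n^{1/s}}{\ln n}\ \ \text{if }\sqrt{\ln n}\ll s\ll\ln n .
\end{equation}
Thus the price of the stages changes form near $s=\sqrt{\ln n}$. In both ranges it is smaller than $(nL)^{1/s}$ by an unbounded factor.

\subsection{Tests with Pre-specified Sample Sizes}

\begin{theorem}\label{fixed}
Let $\Lm_s=L+\ln\min\{s,\ln n\}$. Under (\ref{regime}),
\[
R^\circ(s,r)\sim\Lm_s\,(n/\Lm_s)^{1/s}.
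\]
\end{theorem}

See Appendix \ref{appfixed} for a proof. The limit is attained by geometric sample sizes and confidence bounds of constant level, as in \cite{Chen}, followed by a single-stage test at $N$.

A fully sequential test is a test with $s=N$. Theorems \ref{main} and \ref{fixed}, formula (\ref{two}) and monotonicity in $s$ give the number of stages needed to match it.

\begin{corollary}
Under (\ref{regime}), the following statements hold.

(I) $R(N,r)\sim\Lm$. In particular, $R(N,r_0)\sim\ln n$.

(II) $R(s,r)\sim R(N,r)$ if $s\ge\ln n/\ln\Lm$. If $s\le(1-\ga)\ln n/\ln\Lm$ for a fixed $\ga>0$, then $R(s,r)/R(N,r)\to\infty$.

(III) $R^\circ(s,r)\sim R(N,r)$ if and only if $s/\ln n\to\infty$.
\end{corollary}

\subsection{Tests with Unbounded Sample Numbers}

\begin{theorem}\label{unb}
Let $M=\max_{1\le i<m}(1-\de_{i-1}-\de_i)$. If $\vep\to0$ and $s\to\infty$, then
\[
R(s,\infty)\sim M\,[\ln\ln n+\cs\Psi(s,n)].
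\]
\end{theorem}

See Appendix \ref{appunb} for a proof. Compare this with Theorem \ref{main} when $r/n\to0$ slowly. Removing the bound on the sample number gains only the factor $M$, and this gain comes from guessing after the first stage with probability about $1-M$.

\section{Construction of Sampling Schemes}

\subsection{General Principle}

The scheme rests on two ideas. This subsection motivates them, and the proofs do not depend on its informal remarks.

The first idea is to randomize the scales at which the stages end, so that no value of $\se$ is always badly placed. Random phases are classical in search and online bidding \cite{Beck,Chrobak}. With only $s$ stages, the geometric sequence used there has to be replaced. For $\vro>1$ define
\begin{equation}\label{F}
F(t)=\E\big[\vro^{-J(t)}\big],\qquad J(t)=\min\{\ell\ge0:\ t+U_1+\cdots+U_\ell\ge0\},
\end{equation}
where the $U_i$ are independent and uniform on $(0,1)$. Batch sizes proportional to $F(j-s+U)$, with $U$ uniform, spread the cost of overshooting evenly over all scales.

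The second idea is to let the next batch depend on evidence that is still too weak for a decision. Suppose that the estimate lies $z$ standard errors from the nearest boundary. Averaged over scales, multiplying the sample size by $K$ then costs $K\psi(z)$. Near a boundary we want to maximize the growth rate $\E\ln K(G)$ for a given cost $\E[K(G)\psi(G)]$. As in Kelly's problem \cite{Kelly}, the solution is $K\propto1/\psi$, which produces the constant $\cs$. A weak feedback keeps the batch sizes near their schedule.

\subsection{Stopping and Decision Rules}

Fix $\ga\in(0,\frac14)$. Sample sizes are rounded up.

\begin{description}
\item[Step 1.] Put $s'=s$ if $\Psi(s,nL)\ge\Lm^8$, and $s'=s-\lfloor s/(\ln\ln n)^2\rfloor$ otherwise. The other $s-s'$ stages are spare. Define $F$ by (\ref{F}) with
$\vro=\max\{(1+\ga)\Psi(s',nL),\sqrt\Lm\}$, and put
\[
\omega=\min\Big\{s',\ \sqrt\vro,\ \Big[\frac{F(1-s'+\ga)}{F(1-s')}\Big]^{1/3}\Big\},\qquad H=\frac1{\omega F(1-s')} .
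\]
\item[Step 2.] Draw $U$ uniformly from $(\ga,1)$. Independently draw
\[
d=\sum_{i\ge0}(1-\ga)^{i+1}\ln\frac{\cs}{\psi(G_i)},
\]
and put $d_1=\max\{d,-\ln\omega\}$.
\item[Step 3.] For $j<s'$, batch $j$ has size $h_j=HF(j-s'+U)e^{d_j}$. Let $\wh\se^{(j)}$ be the estimator from this batch alone, and put
\[
Z_j=\sqrt{2h_jI(\wh\se^{(j)})},\qquad
d_{j+1}=(1-\ga)\Big[d_j+\ln\frac{\cs}{\min\{\psi(Z_j),\sqrt\vro\}}\Big].
\]
The last batch has size $h_{s'}=N$. Sampling is cut off when the total reaches $N$.
\item[Step 4.] A batch is normally one stage. If $Z_j^2\ge\vro^{1/8}$ and enough spare stages remain, split batch $j+1$ into stages, each of which multiplies the total sample size by at most $1+\ga$.
\item[Step 5.] If the total has reached $N$, apply the single-stage test of Lemma \ref{slack}(i) below. Otherwise stop after batch $j$ if $Z_j^2/2\ge\lm_1:=L+2\ln s'$, and stop after any stage with total size $t$ if $tI(\wh\se_t)\ge\lm_2:=(1+2\ga)\Lm$. In these two cases accept the hypothesis that contains the estimator used.
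\end{description}

\begin{theorem}\label{plan}
Under (\ref{regime}), the following statements hold eventually.

(I) The plan has at most $s$ stages, takes at most $n+r$ samples, and satisfies (\ref{risk}).

(II) Its inefficiency is at most $(1+O(\ga)+o(1))\,[\Lm+\cs\Psi(s,nL)]$, where the constant in $O(\ga)$ is absolute.

(III) Its first stage satisfies $h_1\ge\omega\to\infty$ and $\E[h_1]=o(\Lm+\Psi(s,nL))$.
\end{theorem}

See Appendix \ref{appplan} for a proof.

\subsection{Applications}

The distribution enters Steps 1--4 only through $\KL$. For a binomial proportion, $\KL=p\ln\frac p{p_i}+(1-p)\ln\frac{1-p}{1-p_i}$. For a Poisson mean, including failure counts in life testing, $\KL=\mu\ln\frac\mu{\mu_i}-\mu+\mu_i$. For a normal mean with known variance, $\KL=(\mu-\mu_i)^2/(2\sigma^2)$. For the scale $\beta$ of a Gamma distribution with shape $a$, $\KL=a(\frac\beta{\beta_i}-1-\ln\frac\beta{\beta_i})$. The last case includes the exponential distribution and the variance of a normal distribution with known mean.

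\section{Conclusion}

We have determined the trade-off between the number of stages, the maximum sample number and the worst-case efficiency of tests of several composite hypotheses. Exceeding the single-stage sample size by at most $r$ costs $\ln(n/r)$. Not knowing the parameter costs $\ln\ln n$. Using at most $s$ stages costs $\cs\Psi$. These prices add when stage sizes may depend on the data. The results are first-order limits for fixed risks and randomized tests, and they do not give the constant for a small fixed number of stages.

\appendix

\section{Preliminary Results}

Below, $c$ and $C$ denote positive constants. They may depend on the testing problem and on fixed auxiliary numbers such as $\ga$, but not on $\vep$, $s$, $r$, $\se$ or the test. On $\Theta$ we have $\KL(\se,\vartheta)\asymp(\se-\vartheta)^2$, and $\sqrt I$ is Lipschitz. For $\se$ close to $\vartheta$, the Cauchy--Schwarz inequality gives
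\begin{equation}\label{cs}
\PP_\se(E)\le e^{Ct(\se-\vartheta)^2}\,\PP_\vartheta(E)^{1/2},\qquad E\in\FF_t .
\end{equation}

\begin{lemma}\label{chernoff}
Let $\sigma(\lm)$ be the last $t$ with $tI(\wh\se_t)<\lm$, or $0$ if there is none. Then

(i) $\PP_\se\{\KL(\wh\se_t,\se)\ge y/t_0\text{ for some }t\ge t_0\}\le2e^{-y}$;

(ii) $\PP_\se\{|(tI(\wh\se_t))^{1/2}-(tI(\se))^{1/2}|\ge y\}\le2e^{-cy^2}$;

(iii) $\PP_\se\{I(\se)\sigma(\lm)\ge y\}\le2e^{-c(\sqrt y-\sqrt\lm)^2}$ if $I(\se)>0$ and $y\ge\lm$.
\end{lemma}

\begin{proof}
The sample means form a reverse martingale, so Chernoff's bound applies to their supremum and infimum over $t\ge t_0$. This gives (i). The other two statements follow from (i) and $(\sqrt{I(\vartheta)}-\sqrt{I(\se)})^2\le C\KL(\vartheta,\se)$. For (iii), take $t_0=y/I(\se)$.
\end{proof}

The next lemma shows that $r$ extra samples release an error probability of order $r/n=e^{-L}$.

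\begin{lemma}\label{slack}
We have $n\asymp\vep^{-2}$. There is a constant $r_0$ such that, for $r_0\le r=o(n)$, the following statements hold.

(i) Some single-stage test of size $N$ satisfies (\ref{risk}) with $\de_i-ce^{-L}$ in place of $\de_i$.

(ii) For some index $i$, every test that satisfies (\ref{risk}) and $T\le N$ has
\[
\PP_{\se_i}\{T\le n/L^2\}\le Ce^{-L},\qquad \PP_{\se_i}\{T\le n/2\}\le Ce^{-cL}.
\]
\end{lemma}

\begin{proof}
Fix a zone. Let $Y_t$ be the log-likelihood ratio of $\se_i''$ to $\se_i'$, and put $B(t,\lm)=\E_{\se_i'}\min\{\lm,e^{Y_t}\}$. By the Neyman--Pearson lemma, the least Type II error at level $\alpha$ is
\[
\beta(t,\alpha)=\max_{\lm>0}\,[B(t,\lm)-\lm\alpha].
\]
By the central limit theorem, the least $t=n_i$ with $\beta(t,\de_{i-1})\le\de_i$ is of order $\vep^{-2}$. For $t\asymp\vep^{-2}$ and $\alpha$ near $\de_{i-1}$, the maximizing $\lm$ stays in a compact subset of $(0,\infty)$. Consider only such $t$ and $\lm$.

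Since $e^{Y_t}$ is a martingale,
\[
B(t,\lm)-B(t+k,\lm)=\E_{\se_i'}\big[|e^{Y_{t+k}}-\lm|;\ \text{exactly one of }Y_t,Y_{t+k}\text{ exceeds }\ln\lm\big].
\]
An increment of $Y$ is of order $\vep$ times a variable with exponential tails. By the Berry--Esseen theorem, $Y_t$ falls in any interval of length $a\vep$ with probability at most $C(1+a)\vep$. Hence the difference is at most $C\vep^2$ for $k=1$. By the same theorem, $Y_t\in[\ln\lm-a\vep,\ln\lm]$ with probability at least $c\vep$ if $a$ is a large constant. Choose $r_0$ so that $Y_{t+r_0}-Y_t>2a\vep$ with probability at least $\frac14$. Then the difference is at least $c\vep^2$ for $k=r_0$. Therefore
\begin{equation}\label{Bdiff}
B(t,\lm)-B(t+k,\lm)\asymp k\vep^2,\qquad r_0\le k=O(\vep^{-2}).
\end{equation}

Let $\bar n=\max_in_i$. By (\ref{Bdiff}), at sample size $\bar n+k$ each zone has a one-sided test whose two errors are below their bounds by $ck\vep^2$. The cut points of these tests converge to the means at the $\se_i$, so together they define a test of the $m$ hypotheses. For $\se\in\varTheta_i$, the error at the nearer cut point is at most its value at the end of $\varTheta_i$, by monotone likelihood ratio. The error at the farther cut point is at most $e^{-c/\vep^2}$. This proves $\bar n\le n\le\bar n+r_0$ and (i).

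For (ii), take $i$ with $n_i=\bar n$, and $\lm$ with $B(\bar n-1,\lm)>\lm\de_{i-1}+\de_i$. Let $D$ be the index accepted by the test. By (\ref{risk}) and (\ref{Bdiff}),
\begin{align*}
Ce^{-L}&\ge\lm\PP_{\se_i'}\{D\ge i\}+\PP_{\se_i''}\{D<i\}-B(N,\lm)\\
&=\E_{\se_i'}\big[|e^{Y_N}-\lm|;\ \text{exactly one of }D\ge i,\ Y_N>\ln\lm\text{ holds}\big].
\end{align*}
So the two events $\{D\ge i,\ Y_N-\ln\lm\in[-2,-1]\}$ and $\{D<i,\ Y_N-\ln\lm\in[1,2]\}$ have probability at most $Ce^{-L}$. This also holds under $\se_i$, because the likelihood ratio is bounded on them.

Let $S_t$ be the sum of the samples centered under $\se_i$. Each of the two windows for $Y_N$ is an interval for $S_N$ of length $\asymp\sqrt n$, within $O(\sqrt n)$ of zero. Suppose that $T\le n/2$ and $|S_T|\le a\sqrt n$, where $1\le a\le\sqrt L$. Given $\FF_T$, each window has $\PP_{\se_i}$-probability at least $e^{-Ca^2}$. To see this, tilt the remaining samples by $O(a/\sqrt n)$ so that $S_N$ is centered in the window, and use the central limit theorem. Thus
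\[
\PP_{\se_i}\{T\le n/2,\ |S_T|\le a\sqrt n\}\le Ce^{Ca^2-L}.
\]
Also $\PP_{\se_i}\{\max_{t\le t_0}|S_t|>y\}\le2e^{-c\min\{y^2/t_0,\,y\}}$. The first bound in (ii) follows with $a=1$, and the second with $a$ a small multiple of $\sqrt L$.
\end{proof}

\begin{lemma}\label{change}
Let $y=t\KL(\se,\se_i)\to\infty$. For fixed $\ga>0$, uniformly over $\se$ and stopping times $T$,
\[
\PP_\se\{T\le t\}\le\PP_{\se_i}\{T\le t\}+e^{(1+\ga)y}\,\PP_{\se_i}\{t/y^2<T\le t\}+o(1).
\]
\end{lemma}

\begin{proof}
By Pinsker's inequality, the two laws differ by $o(1)$ up to time $t/y^2$. By Kolmogorov's inequality, the log-likelihood ratio stays below $(1+\ga)y$ up to time $t$, except with $\PP_\se$-probability $O(1/y)$. Change measure on the remaining event.
\end{proof}

\begin{lemma}\label{ell}
Suppose that $s\to\infty$ and $\Psi(s,A)\to\infty$. Then the supremum is attained at some $\ell$. With $k=(\ln A)/\ell$, we have $k\to\infty$ and $\Psi(s,A)=o(e^k)$.
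\end{lemma}

\begin{proof}
The terms tend to $e$ as $\ell\to\infty$, so the supremum is attained. Since $\Psi\le e^{k+1}$, we have $k\to\infty$. Suppose that $\ell-s+1\ge c\ell$ along a subsequence. Reducing $\ell$ by $\lfloor(\ell-s+1)/2\rfloor$ then multiplies the term by at least $\frac12e^{ck/3}>1$, which is impossible.
\end{proof}

\section{Proof of Theorem \ref{plan}}\label{appplan}

Write $A=nL$ and $\Psi=\Psi(s,A)$. Call $\Psi\ge\Lm^8$ the first case and $\Psi<\Lm^8$ the second case. In the second case $A^{1/s}/s<\Lm^8$, so $s\ge c\ln n/\ln\ln n$. Comparing the term $\ell$ of $\Psi(s',A)$ with the term $\ell+s-s'$ of $\Psi$ gives
\[
\Psi(s',A)\le\Psi\cdot\frac s{s'}\exp\Big(\frac{(s-s')\ln A}{s'^2}\Big)=(1+o(1))\Psi .
\]
Hence in both cases $\vro\to\infty$ and
\begin{equation}\label{rho}
\vro\le(1+\ga+o(1))\Psi+\sqrt\Lm .
\end{equation}
In the second case $\sqrt\Lm\le\vro\le2\Lm^8$. We need some properties of the schedule.

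\begin{lemma}\label{sched}
For $t<0$ let $K(t)=F(t+1)/F(t)$. Then

(i) $\vro\le K\le4\vro^2$, and $(\ln F)'=(K-1)/\vro$ almost everywhere;

(ii) $\omega\to\infty$;

(iii) $N\lm_1/H\to0$.
\end{lemma}

\begin{proof}
The function $F$ is nondecreasing and equals $1$ on $[0,\infty)$. Conditioning on $U_1$ gives $F(t)=\vro^{-1}\int_t^{t+1}F$ for $t<0$. Hence $F(t+\frac12)/(2\vro)\le F(t)\le F(t+1)/\vro$, and differentiation completes (i).

If $\ln F$ increases at rate at least $a\ge0$ on $[t,t+1]$, the same equation gives $(\ln F)'(t)\ge a/(1-e^{-a})-1/\vro$, where the fraction is $1$ at $a=0$. The function $a/(1-e^{-a})-a$ is positive and continuous. Iterating from $a=0$ shows that the infimum of $(\ln F)'$ on $[1-s',2-s']$ tends to infinity. This gives (ii).

If $J(1-s')=\ell$, then almost surely $\ell\ge s'$ and $\sum_{i\le\ell}(1-U_i)\le\ell-s'+1$. Since $\ell!\ge(\ell/e)^\ell$,
\[
F(1-s')\le\sum_{\ell\ge s'}\frac{(\ell-s'+1)^\ell}{\ell!\,\vro^\ell}\le\frac1A\sum_{\ell\ge s'}(1+\ga)^{-\ell}.
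\]
Thus $H\ge cnL(1+\ga)^{s'}/s'$, which gives (iii).
\end{proof}

We first prove (I) and (III). The bounds on stages and samples hold by construction. If an early decision is wrong, a boundary lies between $\se$ and the estimator $\wh\se$ used, so $\KL(\wh\se,\se)\ge I(\wh\se)$. Apply Lemma \ref{chernoff}(i) conditionally to each batch, and to each range $(1+\ga)^k\le t<(1+\ga)^{k+1}$ of total sizes. The probability of a wrong early decision is at most
\[
2s'e^{-\lm_1}+C(\ln N)e^{-\lm_2/(1+\ga)}=o(e^{-L}).
\]
With Lemma \ref{slack}(i), this proves (I). Next, $h_1\ge HF(1-s'+\ga)/\omega\ge\omega$. Since $d_1$ is bounded above, $\E[h_1]\le CH\vro F(1-s')=C\vro/\omega$. This proves (III).

To prove (II), take any sequence of values $\se$ with $I=I(\se)>0$. Define all batches as if sampling never stopped. Put $K_j=K(j-s'+U)$. By induction, $-\frac12\ln\vro\le\ga d_j\le(1-\ga)\ln\cs$. For $j\le s'-2$,
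\begin{equation}\label{ratio}
\frac{h_{j+1}}{h_j}=K_j\,e^{-\ga d_j}\Big(\frac{\cs}{\min\{\psi(Z_j),\sqrt\vro\}}\Big)^{1-\ga}\ge\sqrt\vro .
\end{equation}
Every ratio $h_{j+1}/h_j$, including the last, is at most $\vro^C$. Since all $h_j\ge\omega$, rounding changes the estimates below only by factors $1+o(1)$. Put
\[
v_j=2Ih_j,\qquad V=\vro^{1/4}.
\]
Let $j^*$ be the first $j<s'$ with $v_j>V$, or $s'$ if there is none. Let $T^*=h_1+\cdots+h_{j^*}$. We bound the samples before and after $T^*$ separately.

\paragraph{Samples up to $T^*$.}
Suppose that $v_j\le1$. Under the boundary point that attains $I$, Lemma \ref{chernoff}(i) bounds the conditional tail of $Z_j^2/2$ by $2e^{-y}$. By H\"older's inequality, the conditional expectation of $e^{pZ_j^2/2}$ under $\se$ is bounded for each fixed $p<1$. By (\ref{psi}), so is that of $\psi(Z_j)^{1-\ga^2}$.

If $v_j\le V$, then all earlier $v_i$ are at most $1$ by (\ref{ratio}). Moreover,
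\[
-d_j\le-(1-\ga)^{j-1}d+\sum_{i<j}(1-\ga)^{j-i}\ln\psi(Z_i).
\]
Successive conditioning and Jensen's inequality, with $\sum_i(1-\ga)^i<\infty$, now give
\begin{equation}\label{mom}
\E_\se\big[e^{-(1+\ga)d_j};\ v_j\le V\ \big|\ U\big]\le C .
\end{equation}

Write $v_j=e^{y+d_j}$, where $y=\ln(2IHF(j-s'+U))$. The map $(j,U)\mapsto y$ is injective. By Lemma \ref{sched}(i), for every $f\ge0$,
\begin{equation}\label{flat}
\E\sum_{j<s'}K_jf(y)\le\frac{\vro+2}{1-\ga}\int_{-\infty}^\infty f(y)\,dy .
\end{equation}
By (\ref{ratio}) and (\ref{flat}),
\[
\sum_{j\le s'-2}\E_\se[Ih_{j+1};\,v_j\le V]\le\frac{\vro+2}{1-\ga}\,\cs^{1-\ga}\int\big[f_1(y)+\vro^{-(1-\ga)/2}f_2(y)\big]dy .
\]
Here $f_1$ and $f_2$ vanish at values of $y$ that are not attained, and otherwise
\begin{align*}
f_1(y)&=\tfrac12\E_\se\big[v_je^{-\ga d_j}\psi(Z_j)^{\ga-1};\ v_j\le V\ \big|\ U\big],\\
f_2(y)&=\tfrac12\E_\se\big[v_je^{-\ga d_j};\ v_j\le V\ \big|\ U\big].
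\end{align*}
Since $d_j$ is bounded above, and $v_j\le V^2/v_j$ when $v_j\le V$, (\ref{mom}) gives $f_2(y)\le C\min\{e^y,V^2e^{-y}\}$. Hence $\vro^{-(1-\ga)/2}\int f_2\to0$.

By Lemma \ref{chernoff}(ii) and $\psi(z)\ge e^{z^2/2}$, the conditional mean of $\psi(Z_j)^{\ga-1}$ is at most $Ce^{-cv_j}$. As $ve^{-cv}\le C\min\{v,1/v\}$, (\ref{mom}) gives $f_1(y)\le Ce^{-|y|}$.

Now fix $y$ and consider the terms of the sequence for which it is attained. Then $v_j$ is bounded and $h_j\to\infty$, so $\se$ approaches a boundary point. The earlier $v_i$ tend to zero uniformly. By the central limit theorem, the conditional laws of the earlier $Z_i$ approach that of $|G|$. The conditional law of $Z_j$ approaches that of $|\sqrt{v_j}+G|$. The recursion for $d_j$ forgets its past geometrically, and $d$ has the stationary law of the limiting recursion. So $d_j$ converges in law to $d$, whatever the index $j$. By dominated convergence and the substitution $u=e^{(y+d)/2}$,
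\[
\limsup\int f_1\le\E[e^{-\ga d}]\int_0^\infty u\,\E[\psi(u+G)^{\ga-1}]\,du=\E[e^{-\ga d}]\ \E[\psi(G)^\ga].
\]
The last equality follows from the definition of $\psi$. The variable $\ln(\cs/\psi(G))$ has mean zero and a finite moment generating function near zero. Thus $\ln\E[e^{-\ga d}]=O(\ga^2\sum_i(1-\ga)^{2i})=O(\ga)$, and the right side is $1+O(\ga)$.

For the last batch, take $j=s'-1$. Since $F(U)=1$, we have $IN=(N/2H)K_je^y$. That batch is entered only if $Z_j^2/2<\lm_1$. By Lemma \ref{chernoff}(ii), the conditional probability of this is at most $\min\{1,C(\lm_1/v_j)^{1+\ga}\}$. By (\ref{mom}), (\ref{flat}) and Lemma \ref{sched}(iii), its contribution on $\{v_j\le V\}$ is at most
\[
C\vro\,\frac NH\int e^y\min\{1,(\lm_1e^{-y})^{1+\ga}\}\,dy\le C\vro\,\frac{N\lm_1}H=o(\vro).
\]
Together with $\E[h_1]=o(\vro)$, we obtain
\begin{equation}\label{before}
I\,\E_\se\min\{T,T^*\}\le(1+O(\ga)+o(1))\,\cs\vro .
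\end{equation}

\paragraph{Samples after $T^*$.}
Let $\sigma=\sigma(\lm_2)$. If $T>T^*$, the last stage starts at a total size between $T^*$ and $\sigma$. Hence $T\le\vro^C\sigma$. If that stage belongs to a split batch, then $T\le(1+\ga)\sigma+1$.

In the first case $V\ge\Lm^2$, and $T>T^*$ implies $I\sigma\ge V/2$. Lemma \ref{chernoff}(iii) gives $I\E_\se[T;\,T>T^*]\le\vro^Ce^{-cV}\to0$.

In the second case, splitting a batch uses at most $C_1\ln\vro$ spare stages, for a constant $C_1$. Consider the following conditions:

(a) $I\sigma\le\Lm^2$;

(b) $Z_j^2\ge\vro^{1/8}$ whenever $v_j>V$;

(c) at most $(s-s')/(C_1\ln\vro)$ indices $j$ have both $v_j\le2\Lm^2$ and $Z_j^2\ge\vro^{1/8}$.

\noindent If they all hold and $T>T^*$, the last stage belongs to a split batch. By Lemma \ref{chernoff} and (\ref{ratio}), conditions (a) and (b) fail with probability at most $Ce^{-c\vro^{1/8}}$.

For (c), note that $\Lm^2\le\vro^4$. So at most ten indices have $1<v_j\le2\Lm^2$, while $(s-s')/\ln\vro\to\infty$. Among indices with $v_j\le1$, the expected number with $Z_j^2\ge\vro^{1/8}$ is at most $2se^{-c\vro^{1/8}}$. Since $s/(s-s')\le2\vro^4$, Markov's inequality shows that (c) also fails with probability at most $Ce^{-c\vro^{1/8}}$.

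By Lemma \ref{chernoff}(iii) and the Cauchy--Schwarz inequality,
\[
I\,\E_\se[T;\,T>T^*]\le(1+\ga+o(1))\lm_2 .
\]
Adding (\ref{before}) and using (\ref{rho}) proves (II). \qed

\section{Proof of Theorem \ref{main}}\label{appmain}

The upper bound follows from Theorem \ref{plan} by letting $\ga\to0$. For the lower bound, write $A=nL$ and $\Psi=\Psi(s,A)$. Take a sequence of $s$-stage tests that satisfy (\ref{risk}) and $T\le N$. We may assume that their inefficiencies $R$ satisfy $R\le\bar R:=2(\Lm+\cs\Psi)$.

Pass to a subsequence along which the index $i$ of Lemma \ref{slack}(ii) is constant and $\Psi/\Lm$ converges in $[0,\infty]$. Normalize so that $\se_i=0$ and the samples have mean $0$ and variance $1$ under $\PP_0$. Fix a neighborhood of $0$ in which $I(\se)=\KL(\se,0)$. Note that $I(\se)\sim\se^2/2$ as $\se\to0$. Replacing each $T_j$, $j\ge1$, by $\max\{T_j,\lceil\bar R^{1/2}\rceil\}$ changes $R$ by $o(\bar R)$. So we may assume that $T_1\to\infty$ uniformly.

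We average over $\se$ with a weight $w$ on the logarithmic scale. Fix a small $\ga>0$. If $\Psi=o(\Lm)$, let $w$ be the indicator of $[0,\ln n]$. Otherwise take $\ell$ and $k$ from Lemma \ref{ell}, so that $\bar R=o(e^k)$, and put
\[
q=\ell-s,\qquad w(x)=\sum_{b=1}^{\ell}e^{-\ga|x-bk|}.
\]
Let $W=\int w$, and let $\nu(d\se)=w(-\ln\se^2)\,d\se/|\se|$ on the chosen neighborhood. The mass of $\nu$ is at most $W$. With $\tau_\se=(1-2\ga)\Lm/I(\se)$, we have
\begin{equation}\label{split}
WR\ \ge\ (1-2\ga)\Lm\int\PP_\se\{T>\tau_\se\}\,d\nu+Q,\qquad Q=\int I(\se)\,\E_\se(T-\tau_\se)_+\,d\nu .
\end{equation}

\begin{lemma}\label{first}
If $\Psi=O(\Lm)$, then $\int\PP_\se\{T>\tau_\se\}\,d\nu\ge(1-o(1))W$.
\end{lemma}

\begin{proof}
For the second weight, $\Psi\ge e^k/\ell\ge e^k/\ln A$, so $k=O(\ln\ln n)$. For both weights, therefore, $w$ is bounded and $W\ge c\ln n/\ln\ln n$. The set $\Gamma=\{\se:\tau_\se\le n/\ln^2n\}$ has $\nu$-measure $W-O(\ln\ln n)$.

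For a given $T$, the values $\se$ with $\tau_\se/\Lm^2<T\le\tau_\se$ have $\nu$-measure $O(\ln\Lm)$. By Lemmas \ref{change} and \ref{slack}(ii) and Fubini's theorem,
\[
\int_\Gamma\PP_\se\{T\le\tau_\se\}\,d\nu\le\big(\PP_0\{T\le n/\ln^2n\}+o(1)\big)W+Ce^{(1-\ga)\Lm-L}\ln\Lm .
\]
The probability on the right tends to zero. The last term equals $C(\ln n)e^{-\ga\Lm}\ln\Lm$, which is $o(W)$ because $\Lm\ge\ln\ln n$.
\end{proof}

This settles the case $\Psi=o(\Lm)$. From now on we use the second weight and bound $Q$. Put
\[
y_j=\ln T_j-jk,\qquad \zeta=(e^k/\bar R)^{1/2}\to\infty .
\]
The next lemma shows that $y_j$ must pass all the points $0,k,\ldots,qk$.

\begin{lemma}\label{reach}
Under $\PP_0$, $y_1\to-\infty$ in probability, and $\max_{1\le j<s}y_j\ge qk+\ln\zeta$ with probability tending to one.
\end{lemma}

\begin{proof}
The size $T_1$ does not depend on the data, so $\E[T_1]\le C\bar R=o(e^k)$. This gives the first claim.

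Let $t^*=A/(\bar R\zeta)$ and $\se^2=c_1L/t^*$, with $c_1>0$ small. Then $\se\to0$, because $\bar R\zeta\le e^k\le A^{1/s}$. By Markov's inequality, $\PP_\se\{T>n/2\}\le C/\zeta$. The event $\{T\le n/2,\ T_{s-1}\le t^*\}$ is determined by time $t^*$. By (\ref{cs}) and Lemma \ref{slack}(ii), its $\PP_\se$-probability tends to zero if $c_1$ is small enough. Hence $\PP_\se\{T_{s-1}\le t^*\}\to0$.

The event $\{T_{s-1}\le t^*,\ T_{s-2}\le t^*/L\}$ is determined by time $t^*/L$. By (\ref{cs}) again, its $\PP_0$-probability tends to zero. Since $\ln A=\ell k$, the inequality $T_{s-1}>t^*$ gives $y_{s-1}>qk+\ln\zeta$. Since $e^k\ge L$, the inequality $T_{s-2}>t^*/L$ gives $y_{s-2}>qk+\ln\zeta$.
\end{proof}

We next express $Q$ under $\PP_0$. Fix $\eta\in(0,1)$. Choose $u_0>1$ so large that
\[
\psi_0(z)=\min\Big\{u_0,\ \frac12\int_{1/u_0\le|u|\le u_0}|u|e^{uz-u^2/2}\,du\Big\}
\]
satisfies $\E\ln\psi_0(G)>\ln\cs-\eta$. The function $\psi_0$ is even, nondecreasing in $|z|$, and bounded away from $0$ and $\infty$. Put
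\[
c'=\cs e^{-3\eta},\qquad \chi(z)=\ln c'-\ln\psi_0(z)+\eta,\qquad B=\sup|\chi| .
\]
Then $\E\chi(G+\mu)\le\E\chi(G)<-\eta$ for every real $\mu$. We take $\ga$ small in terms of $\eta$ and $u_0$.

In this appendix, for $1\le j<s$, let
\[
Z_j=T_j^{-1/2}\sum_{t\le T_j}X_t,\qquad K_j=T_{j+1}/T_j,\qquad Y_j=(K_j-3u_0^2\Lm)_+\,\psi_0(Z_j).
\]
We have $(T-\tau_\se)_+\ge\sum_j(T_{j+1}-\max\{T_j,\tau_\se\})_+$, and the $j$-th term is $\FF_{T_j}$-measurable. Change measure to $\PP_0$ in that term, and substitute $\se=u/\sqrt{T_j}$ with $1/u_0\le|u|\le u_0$. On this range the likelihood ratio is $\exp(uZ_j-u^2/2+o(1))$, uniformly in $Z_j$. Also $\tau_\se\le3u_0^2\Lm T_j$ and $w(-\ln\se^2)\ge u_0^{-2\ga}w(\ln T_j)$. It follows that
\begin{equation}\label{Q}
Q\ge(1-o(1))\,u_0^{-2\ga}\sum_{1\le j<s}\E_0[w(\ln T_j)Y_j].
\end{equation}

To bound this sum, define a potential $P$ by
\[
g(y)=\sum_{b=0}^qe^{-\ga|y-bk|},\qquad P(y)=\int_{-\infty}^yg .
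\]
Then $0\le P\le2(q+1)/\ga$, and $g(y_j)\le w(\ln T_j)$ for $1\le j<s$.

\begin{lemma}\label{pot}
If $\ga$ is small enough, then eventually, on every sample path,
\[
P(y_{j+1})-P(y_j)\le g(y_j)\Big[\frac{(1+\eta)Y_j}{c'e^{k+1}}+\chi(Z_j)\Big]-B\,g(y_{j+1})\,1\{K_j<e^{k/2}\}.
\]
\end{lemma}

\begin{proof}
Put $v=y_{j+1}-y_j=\ln K_j-k$. The function $\ln g$ is Lipschitz with constant $\ga$. If $v<-k/2$, integrate this bound from the two ends of $[y_{j+1},y_j]$. For large $k$ we get
\[
P(y_{j+1})-P(y_j)\le-\frac{g(y_j)+g(y_{j+1})}{2\ga}.
\]
This proves the claim in that case, provided that $2\ga B\le1$.

For every real $v$, the Lipschitz bound gives $P(y_{j+1})-P(y_j)\le g(y_j)(e^{\ga v}-1)/\ga$. By concavity in $e^v$, for every $a$,
\[
\frac{e^{\ga v}-1}\ga\le\frac{e^{\ga a}-1}\ga+e^{\ga a}(e^{v-a}-1).
\]
Take $a=1+\ln c'-\ln\psi_0(Z_j)$, which is bounded. For small $\ga$ the right side is at most
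\[
\frac{(1+\eta)K_j\psi_0(Z_j)}{c'e^{k+1}}+\chi(Z_j)-\frac\eta2 .
\]
Finally, $K_j\psi_0(Z_j)\le Y_j+3u_0^3\Lm$ and $\Lm=o(e^k)$.
\end{proof}

We can now complete the proof. Let $j^*$ be the first $j<s$ with $y_j\ge qk+\ln\zeta$, or $s-1$ if there is none. Sum Lemma \ref{pot} over $1\le j<j^*$ and take expectations under $\PP_0$. Both $y_j$ and the event $\{j<j^*\}$ are $\FF_{T_{j-1}}$-measurable.

Suppose that $j=1$ or $K_{j-1}\ge e^{k/2}$. Given $\FF_{T_{j-1}}$, the variable $Z_j$ is then a constant plus a variable that converges uniformly in law to $G$. So the conditional mean of $\chi(Z_j)$ is eventually negative. In the remaining case, $g(y_j)\chi(Z_j)$ is cancelled by the last term of Lemma \ref{pot} for $j-1$. Using Lemma \ref{reach} on the left and (\ref{Q}) on the right, we obtain
\begin{equation}\label{final}
(1-o(1))\frac{2(q+1)}\ga\le\E_0[P(y_{j^*})-P(y_1)]\le(1+o(1))\frac{(1+\eta)u_0^{2\ga}}{c'e^{k+1}}\,Q .
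\end{equation}
Since $W=2\ell/\ga$ and $\Psi=e^{k+1}(q+1)/\ell$, this means
\[
\frac QW\ge(1-o(1))\,\frac{e^{-3\eta}u_0^{-2\ga}}{1+\eta}\,\cs\Psi .
\]
Insert this and Lemma \ref{first} in (\ref{split}), dropping the first term there if $\Psi/\Lm\to\infty$. Letting $\ga\to0$ and then $\eta\to0$ gives $R\ge(1-o(1))(\Lm+\cs\Psi)$. \qed

\section{Proof of Theorem \ref{fixed}}\label{appfixed}

Put $\rho=(n/\Lm_s)^{1/s}$ and fix a small $\ga>0$.

For the upper bound we may assume that $s\le\ln n\cdot\ln\ln n$, since further stages do not change the formula. Then $L+\ln s\sim\Lm_s$. Let $\bar I=\max_\Theta I$ and $K=(N\bar I/\Lm_s)^{1/s}\sim\rho$. Use the sample sizes $\lceil NK^{j-s}\rceil$, $1\le j\le s$. At such a size $t<N$, stop if $tI(\wh\se_t)\ge(1+\ga)\Lm_s$, and accept the hypothesis that contains $\wh\se_t$. At $N$, use the test of Lemma \ref{slack}(i). Early errors have probability at most $2se^{-(1+\ga)\Lm_s}=o(e^{-L})$, so (\ref{risk}) holds. Moreover,
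\[
T\le K\max\{\Lm_s/\bar I,\ \sigma((1+\ga)\Lm_s)\}+1 .
\]
By Lemma \ref{chernoff}(iii), the inefficiency is at most $(1+\ga+o(1))\Lm_s\rho$.

For the lower bound, if $\rho\to1$, then $\Lm_s=\Lm$ eventually and Theorem \ref{main} applies. So assume that $\rho$ is bounded away from $1$. Then $s=O(\ln n)$ and $\Lm_s=L+\ln s+O(1)$. Take $\ga$ so small that $K:=(1-\ga)\rho\ge\sqrt\rho$. Suppose that a test has inefficiency at most $\bar R=(1-4\ga)\Lm_s\rho$. Take $i$ from Lemma \ref{slack}(ii). By that lemma, the largest sample size exceeds $n/2$.

For $C\Lm_s\le t\le n/2$, let $t^+$ be the least sample size above $t$. For each $y\le\Lm_s$ there is a $\se$ near $\se_i$ with $tI(\se)=y$, and
\[
t^+\le\frac{\bar R\,t}{y\,\PP_\se\{T>t\}} .
\]
If $y$ is a small multiple of $L$, the probability tends to one by (\ref{cs}) and Lemma \ref{slack}(ii). So always $t^+\le C(\Lm_s/L)Kt\le C(\ln s)Kt$. Call $t$ \emph{good} if $t\le n/L^2$ and
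\[
\PP_{\se_i}\{t/\Lm_s^2<T\le t\}\le e^{-(1-\ga/2)\Lm_s}.
\]
For good $t$, Lemma \ref{change} allows $y=(1-2\ga)\Lm_s$, and this gives $t^+\le Kt$.

Let $t_1=C\bar R$, with $C$ so large that $t_1$ exceeds the first sample size. Put $t_{j+1}=\max\{t_j^+,Kt_j\}$ as long as $t_j\le n/2$. Each $t_j$ is at least the $j$-th sample size, so $t_j>n/2$ for some $j\le s$.

Since $\ln K\ge c(\ln n)/s$, an interval $(t/\Lm_s^2,t]$ contains $O(1+s\ln\ln n/\ln n)=O(\ln s)$ of the $t_j$. By Lemma \ref{slack}(ii), the number of $t_j\le n/2$ that are not good is at most
\[
C(\ln s)\big(1+e^{(1-\ga/2)\Lm_s-L}\big)=O(s^{1-\ga/2}\ln s).
\]
Their extra factors $C\ln s$ have product $e^{o(s)}$. Hence $n/2\le C\bar RK^{s-1}e^{o(s)}=n(1-\ga)^se^{o(s)}$, a contradiction. \qed

\section{Proof of Theorem \ref{unb}}\label{appunb}

For the upper bound, fix a small $\ga<1-M$. Apply Theorem \ref{plan} with risks $\ga\de_i$, which changes $n$ by a bounded factor. Choose $r$ so that $L\to\infty$ and $L\le\min\{s,\ln\ln\ln n\}$. The resulting plan has inefficiency at most $(1+O(\ga)+o(1))[\ln\ln n+\cs\Psi(s,n)]$.

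After its first stage, abandon the plan with probability $1-M-\ga$ and guess as follows. Find the boundary $\se_b$ nearest to $\wh\se^{(1)}$. Accept $\HH_b$ with probability $\de_{b-1}/(\de_{b-1}+\de_b)$, and accept $\HH_{b-1}$ otherwise. For $\se\in\varTheta_i$, Theorem \ref{plan}(III) shows that $b\in\{i,i+1\}$ with probability tending to one, uniformly in $\se$. The guess is then wrong with probability at most $\de_i/(1-M)$. The total risk is at most
\[
\frac{1-M-\ga}{1-M}\,\de_i+\ga\de_i+o(1),
\]
which is eventually less than $\de_i$. The cost of the first stage is negligible, and the remaining cost is multiplied by $M+\ga$.

For the lower bound, take $i$ with $M=1-\de_{i-1}-\de_i$ and normalize $\se_i=0$. By (\ref{risk}), the probabilities of accepting an index at least $i$ under $\se_i''$ and under $\se_i'$ differ by at least $M$. Up to any time $t=o(n)$, both laws are within $o(1)$ of $\PP_0$ in total variation. Therefore
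\begin{equation}\label{M}
\PP_0\{T>t\}\ge M-o(1),\qquad t=o(n).
\end{equation}
Repeat Appendix \ref{appmain} with $L=1$, $A=n$ and $\Lm=1+\ln\ln n$. The bound $T\le N$ was used only in Lemmas \ref{first} and \ref{reach}.

In Lemma \ref{first}, the displayed inequality remains valid, because $e^{-L}$ is now a constant. By (\ref{M}), the conclusion holds with $(M-o(1))W$ on the right.

In Lemma \ref{reach}, take $\se^2=1/t^*$. Markov's inequality gives $\PP_\se\{T>n/\sqrt\zeta\}\to0$. The event $\{T>n/\sqrt\zeta,\ T_{s-1}\le t^*\}$ is determined by time $t^*$, so its $\PP_0$-probability tends to zero by (\ref{cs}). By (\ref{M}), $y_{s-1}>qk+\ln\zeta$ with probability at least $M-o(1)$. Hence (\ref{final}) holds with $M-o(1)$ in place of $1-o(1)$ on the left. Both terms of (\ref{split}) acquire the factor $M$, which proves the theorem. \qed

\end{document}
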